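\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\NN}{\mathcal N}
\newcommand{\xf}{\mathbf x}
\newcommand{\yf}{\mathbf y}
\newcommand{\wf}{\mathbf w}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Mah}{Mah}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The optimal complexity bound for denoised\\ $\beta$-expansions in algebraic bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
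\maketitle

Abadie and B\"olcskei denoise a finite $\beta$-expansion by replacing it with the lexicographically largest word of the same length and value. For algebraic $\beta\in(1,2)$, they show that the Kolmogorov complexity of the result exceeds that of the binary expansion by at most $\log_\beta(\Mah(\beta)/\beta)$ per bit of precision, asymptotically, where $\Mah$ is the Mahler measure. We prove that in every such base the optimal bound is $\log_\beta(\rho_\beta/\beta)$, where $\rho_\beta$ is the growth rate of the number of distinct values of words of length $n$. Every input with an asymptotically incompressible binary expansion, hence almost every input, has a $\beta$-expansion that attains this bound. No denoiser that preserves values exactly does better on that expansion.

\tableofcontents

\section{Introduction}

An A/D converter working in a base $\beta\in(1,2)$ tolerates an imprecise comparator because a real number usually has many $\beta$-expansions. Abadie and B\"olcskei \cite{AB} pointed out the price: the output records the choices of the comparator, and can be harder to compress than the binary expansion of the input. They introduced a denoising map $M_\beta$, bounded the excess complexity that it leaves when $\beta$ is algebraic \cite[Section 4.2]{AB}, and deduced that none is left when $\beta$ is a Pisot number. Their bound comes from the smallest possible gap between two sums of powers of $\beta$, and they give no positive lower bound on what is left. We determine how far the bound can be lowered, in every algebraic base. The answer is given by the total number of distinct sums, a quantity studied in \cite{BV,Mercat,SS}. The reason is that, on the exponential scale, these sums are evenly spread: no interval of the natural length holds more than its share, and the interval attached to a typical input holds its full share.

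\subsection{Notation}

Throughout, $\beta\in(1,2)$ is a fixed algebraic number, and implied constants may depend on it. We set $\kappa:=1/(\beta-1)$ and $I_\beta:=[0,\kappa]$. We write $\log$ for the logarithm to base $2$, $\#A$ for the cardinality of $A$, and $\lambda$ for Lebesgue measure. For a measure $\sigma$ on $\R$, $S_a\sigma$ is its image under multiplication by $a$. As in \cite{AB}, infinite binary sequences are printed in boldface, $\xf_{1:n}$ is the prefix of length $n$ of $\xf$, and $n(\beta):=\lceil n\log_\beta 2\rceil$.

\subsection{$\beta$-expansions and their values}

The \emph{value} of a finite or infinite binary sequence $x$ is $\val(x):=\sum_i x_i\beta^{-i}$. An infinite sequence of value $s$ is a \emph{$\beta$-expansion} of $s$, and $s$ has one if and only if $s\in I_\beta$. Let
\[
 V_n:=\val(\{0,1\}^n)\subseteq[0,\kappa(1-\beta^{-n})].
\]
Since $V_{n+l}=V_n+\beta^{-n}V_l$, we can define
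\[
 \rho_\beta:=\lim_{n\to\infty}(\#V_n)^{1/n}=\inf_n\,(\#V_n)^{1/n},
 \qquad \gamma:=\log(\rho_\beta/\beta).
\]
Let $\Mah(\beta)$ be the leading coefficient of the minimal polynomial of $\beta$ in $\Z[X]$, multiplied by the moduli of its roots outside the unit circle. Then
\begin{equation}\label{eq:rho}
 \beta\le\rho_\beta\le\min\{2,\Mah(\beta)\}.
\end{equation}
The first inequality holds because the intervals $v+\beta^{-n}I_\beta$, $v\in V_n$, cover $I_\beta$. The second is \cite[(1.5), (1.6)]{BV}. When no conjugate of $\beta$ has modulus one, Mercat \cite{Mercat} showed that $\rho_\beta$ is algebraic and gave an algorithm to compute it; see also \cite[Section 1]{BV}.

For a word $x$, let $M_\beta(x)$ be the lexicographically largest word with the same length and value. A word $x$ of length $n$ begins some $\beta$-expansion of $s$ exactly when $s-\val(x)\in\beta^{-n}I_\beta$. The number of different denoised prefixes of length $n$ of the expansions of $s$ is therefore
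\[
 \NN_\beta(s,n):=\#\bigl(V_n\cap[s-\kappa\beta^{-n},s]\bigr).
\]
We say that $\beta$ \emph{has multiplicities} if two different words of the same length have the same value. This is equivalent to $\rho_\beta<2$. In all other bases $M_\beta$ is the identity.

\subsection{Algorithmic complexity}

We write $K[x]$ for plain Kolmogorov complexity and $K[x|\cdot]$ for its conditional version. Arithmetic and comparisons in $\Q(\beta)$ are computable, so no oracle for $\beta$ is needed. We use symmetry of information \cite[Theorem 2.8.2]{LV}: for words $x,y$ of length $O(n)$,
\begin{equation}\label{eq:symmetry}
 K[\langle y,x\rangle]=K[y]+K[x|y]+O(\log n).
\end{equation}

\begin{definition}
Let $s\in[0,1]$ have greedy binary expansion $\yf$, and let $\xf$ be a $\beta$-expansion of $s$. We set
\[
 \underline\Delta_\beta(M_\beta\xf):=\liminf_{n\to\infty}
 \frac{K[M_\beta(\xf_{1:n(\beta)})]-K[\yf_{1:n}]}{n},
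\]
and define $\bar\Delta_\beta(M_\beta\xf)$ with $\limsup$ instead. Omitting $M_\beta$ gives $\underline\Delta_\beta(\xf)$ and $\bar\Delta_\beta(\xf)$. We call $s$ \emph{incompressible} if $K[\yf_{1:n}]/n\to1$.
\end{definition}

These are the excess rates estimated in \cite[Section 4]{AB}. The words $M_\beta(\xf_{1:n})$ need not be prefixes of one another, so we use $M_\beta\xf$ only as part of this notation. By counting programs and applying the Borel--Cantelli lemma, almost every $s\in[0,1]$ is incompressible.

\subsection{Main results}\label{sec:main}

For algebraic $\beta$, the bound of \cite[Section 4.2]{AB} reads
\begin{equation}\label{eq:AB}
 \bar\Delta_\beta(M_\beta\xf)\le\log_\beta\bigl(\Mah(\beta)/\beta\bigr).
\end{equation}
Our first result replaces the right-hand side with
\[
 E_\beta:=\log_\beta(\rho_\beta/\beta).
\]

\begin{theorem}\label{thm:upper}
Let $\beta\in(1,2)$ be algebraic. Every $\beta$-expansion $\xf$ of every $s\in[0,1]$ satisfies $\bar\Delta_\beta(M_\beta\xf)\le E_\beta$.
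\end{theorem}

The main result is the matching lower bound. It shows that no further improvement is possible, even after discarding a null set of inputs.

\begin{theorem}\label{thm:lower}
Let $\beta\in(1,2)$ be algebraic and let $s\in[0,1]$ be incompressible. For every $a\in[0,E_\beta]$, and in particular for $a=E_\beta$, there is a $\beta$-expansion $\xf$ of $s$ with
\[
 \underline\Delta_\beta(M_\beta\xf)=\bar\Delta_\beta(M_\beta\xf)
 =\underline\Delta_\beta(\xf)=\bar\Delta_\beta(\xf)=a.
\]
\end{theorem}

The two theorems have a counterpart that does not mention complexity.

\begin{theorem}\label{thm:count}
Let $\beta\in(1,2)$ be algebraic. For every incompressible $s\in[0,1]$, hence for almost every $s\in[0,1]$,
\[
 \lim_{n\to\infty}\NN_\beta(s,n)^{1/n}
 =\lim_{n\to\infty}\max_{t\in\R}\NN_\beta(t,n)^{1/n}=\frac{\rho_\beta}{\beta}.
\]
\end{theorem}

The closest earlier results count words rather than values, and so concern the Bernoulli convolution. Feng and Sidorov \cite{FS} proved that in a Pisot base the number of prefixes has the same growth rate for almost every input. In algebraic bases without multiplicities, words and values are the same thing, and the upper bound in Theorem \ref{thm:count} is a direct consequence of Shmerkin's work \cite{Shmerkin}. If in addition the Bernoulli convolution is absolutely continuous, then it is equivalent to Lebesgue measure \cite{MS}, and the almost-everywhere rate follows; see Kempton \cite{Kempton}. Absolute continuity in rational and in non-Salem algebraic bases is the subject of the recent preprints \cite{ACrat,ACalg}, which we do not use. Our contribution is to treat the bases with multiplicities, which are the ones where denoising has an effect. There the Bernoulli convolution weights the values unequally. Our lower bound needs no absolute continuity, and it holds for each incompressible input.

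\begin{corollary}\label{cor:sharp}
For algebraic $\beta\in(1,2)$, the bound \eqref{eq:AB} is optimal if and only if $\rho_\beta=\Mah(\beta)$. In particular, it is not optimal when $\Mah(\beta)>2$.
\end{corollary}

This is immediate from Theorems \ref{thm:upper} and \ref{thm:lower}. By \eqref{eq:rho}, $E_\beta=0$ for Pisot and Salem numbers. Here are three further examples.
\begin{enumerate}
\item Let $\beta=G^{1/m}$, where $G$ is the golden ratio. As $G$ is a fundamental unit of $\Q(G)$, the polynomial $X^m-G$ is irreducible over that field. The digits in different residue classes modulo $m$ therefore contribute independently to the value, and $\rho_\beta=\rho_G=G=\Mah(\beta)$. These bases have multiplicities, and \eqref{eq:AB} is attained, with $E_\beta=m-1$.
\item Let $\beta=p^{1/m}$, with $p<2^m$ prime. There are no multiplicities, since $\beta$ is not a unit. The bound \eqref{eq:AB} equals $m-1$, whereas $E_\beta=m/\log p-1$. They agree only for $p=2$.
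\item Let $\beta\approx1.22289$ be the root of $X^{18}+X^{16}-X^{14}-\sum_{i=0}^{11}X^i$ from \cite[Example 3.7]{SS}. It has multiplicities, and a pair of conjugates of modulus greater than $1.31$. Thus $\rho_\beta<2<\Mah(\beta)$, and $E_\beta$ is strictly smaller than both \eqref{eq:AB} and the value $\log_\beta(2/\beta)$ that \cite[Section 4.1]{AB} gives for almost every base.
\end{enumerate}

\subsection{Application: the limit of exact denoising in A/D conversion}

In the converter of \cite[Section 1.3]{AB}, the comparator may produce any $\beta$-expansion of the input. Call a map $\Phi$ from words to words an \emph{exact denoiser} if $\val(\Phi(x))=\val(x)$ for all $x$. It need not preserve length, and it need not be computable.

\begin{corollary}\label{cor:AD}
Let $\beta\in(1,2)$ be algebraic, and let $s\in[0,1]$ be incompressible, with binary expansion $\yf$.
\begin{enumerate}
\item There is a $\beta$-expansion $\xf$ of $s$ such that every exact denoiser $\Phi$ satisfies
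\[
 K[\Phi(\xf_{1:n(\beta)})]\ge K[\yf_{1:n}]+E_\beta n-o(n).
\]
\item Let $\varepsilon>0$. Among the $\NN_\beta(s,n(\beta))$ different denoised prefixes $x$ of length $n(\beta)$, the proportion with $K[x]\le K[\yf_{1:n}]+(E_\beta-\varepsilon)n$ is at most $2^{-\varepsilon n+o(n)}$.
\end{enumerate}
\end{corollary}

Exactness is needed in (a), since rounding the value to $n$ bits and expanding it again removes the excess. Note also that (a) concerns the worst behavior of the comparator, and (b) counts each denoised output once. We make no claim about a comparator that tosses fair coins.

\subsection{Organisation of the paper}

Section \ref{sec:blocks} proves an estimate for sums of blocks taken from arbitrary sets, on which both bounds depend. Section \ref{sec:upper} deduces Theorem \ref{thm:upper}. Section \ref{sec:count}, the core of the paper, shows that most inputs have nearly the largest possible number of denoised prefixes. Section \ref{sec:lower} derives Theorems \ref{thm:lower} and \ref{thm:count} and Corollary \ref{cor:AD}. The algebraic facts are proved in Appendix \ref{sec:app}.

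\section{Block sums in short intervals}\label{sec:blocks}

We treat the value of a block of $n$ digits as a single digit. Almost all multiplicities then disappear, because only those that cross a block boundary remain.

\begin{definition}
Two values $v,v'\in V_n$ are \emph{confusable} if $v+\beta^{-n}u=v'+\beta^{-n}u'$ for some $l\in\N$ and $u,u'\in V_l$. Let $\chi_n$ be the largest number of elements of $V_n$ confusable with a given one, itself included. A subset of $V_n$ is \emph{free} if no two distinct elements of it are confusable.
\end{definition}

\begin{lemma}\label{lem:algebra}
The sequence $\chi_n$ grows at most polynomially. Distinct elements of $V_n$ are at distance at least $2^{-O(n)}$.
\end{lemma}

The proof is in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:mult}
For given lengths $n_1,\dots,n_k$, a real number has at most $\prod_{i<k}\chi_{n_i}$ representations of the form $\sum_{i=1}^k\beta^{-(n_1+\dots+n_{i-1})}d_i$ with $d_i\in V_{n_i}$.
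\end{lemma}

\begin{proof}
Once $d_1,\dots,d_{i-1}$ are fixed, any two possible choices of $d_i$ are confusable. The last term is determined by the others.
\end{proof}

We rely on three known theorems. The first is a special case of \cite[Theorem 1.11]{Shmerkin}; see also \cite[Theorem 1.9]{CS}.

\begin{theorem}[Shmerkin]\label{thm:Sh}
Let $T$ be a homeomorphism of a compact metric space $X$ with a unique invariant probability measure $\PP$. Let $0<r<1$, and let $F$ be a locally constant map from $X$ to the nonempty finite subsets of $\R$. Assume there is $C$ such that, for all $x$ and $k$, distinct tuples $(d_i)\in\prod_{i=0}^{k-1}F(T^ix)$ have sums $\sum d_ir^i$ at distance at least $r^{Ck}$. Let $\mu_x$ be the law of $\sum_{i\ge0}d_ir^i$, with $d_i$ independent and uniform on $F(T^ix)$, and let $h:=\int\log\#F\,d\PP$. Then, for all $x\in X$ and $q>1$,
\[
 \lim_{l\to\infty}\frac{-\log\sum_I\mu_x(I)^q}{(q-1)l}=\min\Bigl\{1,\frac{h}{\log(1/r)}\Bigr\},
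\]
where $I$ runs over the dyadic intervals of length $2^{-l}$.
\end{theorem}

Bounding one term by the sum and letting $q\to\infty$ gives
\begin{equation}\label{eq:frostman}
 \mu_x(I)\le\max\{r,2^{-h}\}^k\,2^{o(k)}
\end{equation}
uniformly over intervals $I$ of length $O(r^k)$.

\begin{theorem}[Jewett \cite{Jewett}, Krieger \cite{Krieger}]\label{thm:JK}
Every invertible ergodic measure-preserving transformation of a standard probability space is isomorphic to a uniquely ergodic homeomorphism of a Cantor set or of a finite set.
\end{theorem}

\begin{theorem}[Schreiber \cite{Schreiber}, Sturman and Stark \cite{SturmanStark}]\label{thm:subadd}
Let $T$ be a continuous map of a compact metric space to itself, and let $a_k$ be continuous real functions with $a_{k+l}\le a_k+a_l\circ T^k$. Then
\[
 \lim_{k\to\infty}\frac1k\max a_k=\sup_{\PP\text{ ergodic}}\ \lim_{k\to\infty}\frac1k\int a_k\,d\PP.
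\]
\end{theorem}

Fix $n$ and put $r:=\beta^{-n}$. For $A_0,\dots,A_{k-1}\subseteq V_n$, let $W(A_0,\dots,A_{k-1})$ be the largest number of tuples $(d_i)\in\prod_i A_i$ whose sums $\sum_i d_ir^i$ lie in one closed interval of length $\kappa r^k$. If a sum of $k+l$ terms is confined to an interval of length $\kappa r^{k+l}$, the sum of its first $k$ terms is confined to an interval of length $\kappa r^{k+l}+\kappa r^k(1-r^l)=\kappa r^k$. Hence
\begin{equation}\label{eq:submult}
 W(A_0,\dots,A_{k+l-1})\le W(A_0,\dots,A_{k-1})\,W(A_k,\dots,A_{k+l-1}).
\end{equation}

\begin{theorem}\label{thm:blocks}
For every $n$ there is $C_n$ such that, for all $k$ and all $A_0,\dots,A_{k-1}\subseteq V_n$,
\[
 W(A_0,\dots,A_{k-1})\le C_n(2\chi_n)^k\prod_{i=0}^{k-1}\max\{1,\beta^{-n}\#A_i\}.
\]
\end{theorem}

The constant does not depend on the sequence of sets. This is what will allow us to choose the sets after looking at the input.

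\begin{proof}
Let $\mathcal A$ be the finite family of nonempty free subsets of $V_n$, and put $\varphi(A):=\log\max\{1,r\#A\}$. For $\omega\in\mathcal A^{\Z}$ let
\[
 a_k(\omega):=\log W(\omega_0,\dots,\omega_{k-1})-\sum_{i<k}\varphi(\omega_i).
\]
These functions are continuous, and by \eqref{eq:submult} they are subadditive over the shift.
\begin{enumerate}
\item Changing one coordinate of $\omega$ changes $a_k$ by at most $2n$. Indeed, let $W'$ be the value of $W$ when that coordinate is replaced by a singleton. By translation, $W'$ does not depend on the singleton, and $W'\le W\le2^nW'$. Moreover $0\le\varphi\le n$.

\item Consider an ergodic measure on $\mathcal A^\Z$. By Theorem \ref{thm:JK}, it is the law of $(F_0(T^ix))_{i\in\Z}$, where $(X,T,\PP)$ is uniquely ergodic, $X$ is a Cantor set or finite, and $F_0:X\to\mathcal A$ is measurable. Given $\varepsilon>0$, approximating by clopen sets gives a locally constant $F:X\to\mathcal A$ with $\PP(F\ne F_0)\le\varepsilon$.

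Distinct tuples taken from free sets have distinct sums, as one sees at the first position where they differ. By Lemma \ref{lem:algebra}, Theorem \ref{thm:Sh} applies to $F$. If $\sum_{i<k}d_ir^i\in I$, the full series lies in $I+[0,\kappa r^k]$. Each tuple has probability $2^{-hk+o(k)}$, by unique ergodicity. So \eqref{eq:frostman} yields, for every $x$,
\[
 \limsup_{k\to\infty}\frac1k\log W\bigl(F(x),\dots,F(T^{k-1}x)\bigr)
 \le\max\{0,h+\log r\}\le\int\varphi(F)\,d\PP.
\]
Thus $\limsup_k a_k/k\le0$ along $(F(T^ix))_i$. Since $|a_k|\le nk$, Fatou's lemma and (a) show that $\lim_k\frac1k\int a_k\le2n\varepsilon$ for the original measure. As $\varepsilon$ is arbitrary, this limit is at most $0$.

\item By Theorem \ref{thm:subadd}, there is $C_n$ with $a_k\le k+\log C_n$ for all $k$. This is the claim for free sets, without the factor $\chi_n^k$. The confusability graph has degrees less than $\chi_n$, so greedy coloring splits $V_n$ into at most $\chi_n$ free sets. Split each $A_i$ accordingly, and sum over the at most $\chi_n^k$ sequences of colors.\qedhere
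\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:measures}
Let $r=\beta^{-n}$, and let $P_0,\dots,P_{k-1}$ be probability measures on $V_n$ whose atoms have mass at most $r$. Every interval $I$ of length $\kappa r^k$ satisfies
\[
 (P_0*S_rP_1*\dots*S_{r^{k-1}}P_{k-1})(I)\le C_n(4\chi_n r)^k.
\]
\end{corollary}

\begin{proof}
Put $u:=\lfloor1/r\rfloor\ge1/(2r)$. A probability measure with atoms of mass at most $1/u$ is a convex combination of uniform measures on sets of $u$ elements. For such uniform measures, Theorem \ref{thm:blocks} gives the bound $C_n(2\chi_n/u)^k$.
\end{proof}

\section{Upper bound on the complexity of denoised $\beta$-expansions}\label{sec:upper}

\begin{lemma}\label{lem:maxcount}
We have $\max_t\NN_\beta(t,N)\le2^{\gamma N+o(N)}$.
\end{lemma}

\begin{proof}
The left-hand side is submultiplicative in $N$, by the argument for \eqref{eq:submult}, so its exponential growth rate exists. For $N=nk$ it is at most $W(V_n,\dots,V_n)$. Since $\#V_n\ge\beta^n$, Theorem \ref{thm:blocks} bounds the rate by $\frac1n\log(2\chi_n\beta^{-n}\#V_n)$ for every $n$. By Lemma \ref{lem:algebra}, this tends to $\gamma$.
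\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $N:=n(\beta)$ and $s':=\sum_{i\le n}\yf_i2^{-i}$. The value of $\xf_{1:N}$ lies in $[s'-\kappa\beta^{-N},s'+2^{-n}]$, an interval of length at most $3\kappa\beta^{-N}$. From $\yf_{1:n}$ we can list the elements of $V_N$ in this interval, and by Lemma \ref{lem:maxcount} there are at most $2^{\gamma N+o(N)}$. The position of $\val(\xf_{1:N})$ in the list determines $M_\beta(\xf_{1:N})$. Hence
\[
 K[M_\beta(\xf_{1:N})]\le K[\yf_{1:n}]+\gamma N+o(N),
\]
and $\gamma N/n\to\gamma/\log\beta=E_\beta$. This last step is the listing argument of \cite[Section 2]{AB}.
\end{proof}

\section{Lower bound on the number of denoised prefixes}\label{sec:count}

Averaging $\NN_\beta(t,n)$ over $t$ and using Lemma \ref{lem:maxcount} only gives a set of inputs of measure $2^{-o(n)}$ with many denoised prefixes. We need a set of almost full measure.

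To get it, we reveal a random input scale by scale, and build alongside it a law on $V_n$ that has small atoms and gives substantial mass to a neighborhood of the input. Most blocks of digits are left random. When the law is visibly uneven near the input, we fix two blocks so as to move its heaviest part onto the input. This is a density increment argument: such corrections raise the density, Corollary \ref{cor:measures} limits the density, and so corrections must be rare. The corollary requires small atoms even when corrections are frequent. We secure this by first proving a weaker lower bound, with some positive rate.

\subsection{Steering the remainder of a random input}

Put $\alpha:=(\kappa-1)/8$. For $i\in\{0,1,2,3\}$, define
\[
 J_i:=[(4-i)\alpha,\ \kappa-(4-i)\alpha],\qquad
 R_n^i(t):=\{v\in V_n:t-v\in\beta^{-n}J_i\}.
\]
The interval $J_0$ has length one, and $J_{i+1}$ is the $\alpha$-neighborhood of $J_i$. The exceptional sets to be estimated are
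\[
 B_n(c):=\{t\in J_3:\#R^0_n(t)<2^{cn}\},\qquad c\ge0.
\]

\begin{lemma}\label{lem:steer}
Let $n_0:=\lceil\log_\beta4\rceil$. Then $R_n^0(t)\ne\emptyset$ for all $t\in J_3$ and $n\ge n_0$. For any $t\in(0,\kappa)$, the same holds for all sufficiently large $n$.
\end{lemma}

\begin{proof}
Let $Tt:=\beta t$ if $\beta t\le\max J_0$, and $Tt:=\beta t-1$ otherwise. Then $T^nt=\beta^n(t-v)$ for some $v\in V_n$. The first branch multiplies the distance to $0$ by $\beta$ and never lands to the right of $J_0$. The second multiplies the distance to $\kappa$ by $\beta$ and never lands to the left of $J_0$. Hence $T(J_0)\subseteq J_0$. Points to the right of $J_0$ use the second branch. Points to its left use the first, because $\beta t-t=t/\kappa<1$. So every orbit in $(0,\kappa)$ enters $J_0$, and an orbit starting in $J_3$ does so within $n_0$ steps.
\end{proof}

\begin{lemma}\label{lem:transfer}
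Let $\ell\in\N$ and $0\le c<c'$. Then
\[
 \limsup_{n\to\infty}\lambda(B_n(c))\le
 2^{n_0}\limsup_{k\to\infty}\lambda\{t\in J_0:\#R^3_{\ell k}(t)<2^{c'\ell k}\}.
\]
\end{lemma}

\begin{proof}
Write $n=n_0+\ell k+n'$ with $n_0\le n'<n_0+\ell$. For $t\in J_3$, choose $v_0\in R^0_{n_0}(t)$ and put $t':=\beta^{n_0}(t-v_0)\in J_0$. By Lemma \ref{lem:steer}, for each $v\in R^3_{\ell k}(t')$ there is $v'\in V_{n'}$ with $v_0+\beta^{-n_0}(v+\beta^{-\ell k}v')\in R_n^0(t)$. At most $2^{n'}$ choices of $v$ give the same element. For large $n$, the set $B_n(c)$ is therefore covered by $2^{n_0}$ contracted copies of the set on the right-hand side.
\end{proof}

Call a block length $m\ge n_0$ \emph{admissible} if $r:=\beta^{-m}$ satisfies
\begin{equation}\label{eq:admissible}
 \kappa\sqrt r\le1,\qquad 5\sqrt r\le\min\{\alpha,1\}.
\end{equation}
Every large $m$ is admissible. Given such an $m$, let $t_0$ be uniform on $J_0$. Let the increments $t_{j+1}-t_j$ be independent of $t_0$ and of each other, and uniform on
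\[
 [-(1+r)r^{j+1/2},\ (1+r)r^{j+1/2}].
\]
The random input is $t_\infty:=\lim_j t_j$. We have
\begin{equation}\label{eq:drift}
 |t_{j'}-t_j|\le2r^{j+1/2},\qquad j\le j'\le\infty.
\end{equation}
The variable $t_\infty-t_0$ is symmetric and bounded by $1/2$, so the density of $t_\infty$ is at least $1/2$ on $J_0$. Thus
\begin{equation}\label{eq:density}
 \lambda(A)\le2\,\PP(t_\infty\in A)\quad\text{for every Borel set }A\subseteq J_0.
\end{equation}
In the constructions below, ties are broken by taking the smallest candidate, which makes all choices measurable.

\subsection{A positive growth rate}

\begin{lemma}\label{lem:positive}
If $\gamma>0$, there is $c\in(0,\gamma]$ with $\lambda(B_n(c))\to0$.
\end{lemma}

\begin{proof}
We have $\#V_N\ge\beta^N2^{\gamma N}$. For large $N$, some interval of length $\beta^{-N}/2$ therefore contains more than $\chi_N$ elements of $V_N$, and hence two elements $u,u'$ that are not confusable. The interval
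\[
 H:=(u+\beta^{-N}J_0)\cap(u'+\beta^{-N}J_0)\subseteq I_\beta
\]
has length at least $\beta^{-N}/2$. Choose an admissible $m=l+N$ with $l\ge n_0$ and $\kappa\beta^{-l}\le\sqrt r$.

Let $U$ be the set of $z$ for which $R^0_m(z)$ contains two values that are not confusable. For each $v\in V_l$, the pair $v+\beta^{-l}u$, $v+\beta^{-l}u'$ shows that $v+\beta^{-l}H\subseteq U$. Given $z\in J_0$, take $v\in R_l^0(z)$. This shows that $U\cap[z-\sqrt r,z+\sqrt r]$ contains an interval of length $r/2$.

We define random values $v_j\in R^0_{mj}(t_j)$, starting with $v_0=0$. Put $z:=r^{-j}(t_{j+1}-v_j)$, which lies in $J_1$. If $z\in U$, toss a fair coin to choose $d$ from a fixed pair of non-confusable elements of $R_m^0(z)$. Otherwise let $d:=\min R_m^0(z)$. Set $v_{j+1}:=v_j+r^jd$.

Given the past, a toss occurs with probability at least $p:=(r/2)/(4\sqrt r)$. So, with probability tending to one, there are at least $pk/2$ tosses in the first $k$ steps. By Markov's inequality, with probability tending to one the sequence $(t_j)$ is such that this event has conditional probability at least $1/2$. For such a sequence there are at least $2^{pk/2-1}$ different runs of the procedure, since each run in the event has conditional probability at most $2^{-pk/2}$. Different runs first differ by a non-confusable pair, so they end in different values $v_k$. All these values lie in $R^1_{mk}(t_\infty)$, by \eqref{eq:drift}. Now \eqref{eq:density} and Lemma \ref{lem:transfer} give the claim for every sufficiently small $c>0$.
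\end{proof}

\subsection{An algorithm that reaches the full growth rate}

\begin{theorem}\label{thm:typical}
For every $c'$ with $0\le c'<\gamma$, we have $\lambda(B_n(c'))\to0$.
\end{theorem}

The proof takes up the rest of this section. We may assume $\gamma>0$. Fix $c\le\gamma<1$ from Lemma \ref{lem:positive}, and fix $\delta\in(0,1/6)$ and $\theta\in(0,1/2)$. We next choose $m$, then a cycle length $L$, and finally let the number $k$ of cycles tend to infinity.

\paragraph{Random blocks.} Let $D:=\bigcup_{z\in J_1}R_m^0(z)$. Fix a word, of length $n_1$ say, all of whose infinite continuations have value in $J_0$. The values of its continuations to length $m$ belong to $D$, so $\#D\ge\rho_\beta^{m-n_1}$. We can therefore choose an admissible $m$ such that, with $r=\beta^{-m}$,
\begin{equation}\label{eq:m}
\begin{gathered}
 \frac{1-\kappa\sqrt r}{1+r}\ge1-\theta^3,\qquad \chi_m\le2^{c\delta m/4},\\
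 \log(r\#D)\ge(1-\delta)\gamma m,\qquad \delta\gamma m\ge3.
\end{gathered}
\end{equation}
Let $\mu$ be the law of $\sum_{i\ge0}d_ir^i$, with $d_i$ independent and uniform on $D$. Let $\mu_d$ be the same law conditioned on $d_0=d$. The support of $\mu$ is contained in $I_\beta$ and lies within distance $\kappa r\le\sqrt r$ of $J_1$. Moreover,
\begin{equation}\label{eq:mu}
 \mu([z-\sqrt r,z+\sqrt r])\ge2^{-m},\qquad z\in J_1,
\end{equation}
because for $d\in R_m^0(z)\subseteq D$, the interval $d+rI_\beta$ contains both $z$ and $\supp\mu_d$.

\paragraph{Closing blocks.} For $n\ge n_0$, define a law $\pi_n$ on $V_n$ as follows. Draw $t$ uniformly from $J_3$. Output a uniform element of $R_n^0(t)$ if $t\notin B_n(c)$, and a uniform element of $V_n$ otherwise. Then
\begin{equation}\label{eq:piatom}
 \pi_n(\{v\})\le\beta^{-n}2^{-cn}+\rho_\beta^{-n}\le2\beta^{-n}2^{-cn},\qquad v\in V_n.
\end{equation}
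Let $g_n$ equal $2^{-n}$ on $B_n(c)$ and $1$ elsewhere. Given $t$, the output lies in $R_n^0(t)$ with probability at least $g_n(t)$. Hence
\begin{equation}\label{eq:pimass}
 \pi_n(R_n^1(z))\ge\frac1\kappa\int_{|u|\le\alpha\beta^{-n}}g_n(z+u)\,du,\qquad z\in J_2.
\end{equation}

\paragraph{States and moves.} A state at time $j$ consists of a probability measure $\sigma_j$ on $V_{mj}$, for the blocks already decided, and a measure $\tau_j\in\{\mu\}\cup\{\mu_d:d\in D\}$, for the remaining ones. Both are functions of $t_0,\dots,t_j$. Put
\[
 \nu_j:=\sigma_j*S_{r^j}\tau_j,\qquad
 Q_j:=[t_j-r^{j+1/2},\,t_j+r^{j+1/2}],\qquad Z_j:=r^{-j}\nu_j(Q_j).
\]
Initially $\sigma_0$ is the unit mass at $0$ and $\tau_0=\mu$, so $Z_0\ge2^{-m}$ by \eqref{eq:mu}. The estimates below will show that $Z_j$ stays positive. With $w:=r^{j+3/2}-\kappa r^{j+2}$, define
\[
 Y_j(x):=\frac{\nu_j([x-w,x+w])}{r\,\nu_j(Q_j)}.
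\]
This function is upper semicontinuous. Let $Y_j^*$ be its maximum on the interval of possible values of $t_{j+1}$, attained at $x_j^*$. There are two ways to go from time $j$ to time $j+1$.
\begin{enumerate}
\item A \emph{pass} moves the first block of $\tau_j$, which is either uniform on $D$ or constant, into $\sigma_{j+1}$, and sets $\tau_{j+1}:=\mu$. Then $\nu_{j+1}=\nu_j$, so
\begin{equation}\label{eq:pass}
 Z_{j+1}\ge Y_j(t_{j+1})Z_j.
\end{equation}
\item A \emph{correction} first conditions the two leading blocks of $\tau_j$ on values $d_0,d_1\in D$, chosen so that the mass of $[x_j^*-w,x_j^*+w]$ under $\nu_j$ does not decrease. Such values exist by averaging. Put
\[
 z:=d_0+rd_1+r^{-j}(t_{j+1}-x_j^*).
\]
This point is within $\kappa r+4\sqrt r\le\alpha$ of $J_1$. By Lemma \ref{lem:steer}, we can choose $d_0'\in R_m^0(z)$, and then $d_1'\in R^0_m((z-d_0')/r)\subseteq D$. Let $\sigma_{j+1}$ be $\sigma_j$ translated by $r^jd_0'$, and let $\tau_{j+1}:=\mu_{d_1'}$. Since $0\le z-d_0'-rd_1'\le\kappa r^2$, the measure $\nu_{j+1}$ is the conditioned measure translated by $t_{j+1}-x_j^*$, up to an error of at most $\kappa r^{j+2}$. Hence
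\begin{equation}\label{eq:correct}
 Z_{j+1}\ge Y_j^*Z_j.
\end{equation}
\end{enumerate}

Time is divided into cycles of length $L$, where $c\delta L\ge8$. Put $b:=\lfloor c\delta L/8\rfloor\ge c\delta L/16$. Each cycle runs Algorithm \ref{alg:cycle}.

\begin{algorithm}[ht]
\caption{One cycle, from a time $j$ divisible by $L$ to the time $j'=j+L$}\label{alg:cycle}
\begin{algorithmic}[1]
\While{this cycle has made fewer than $\lfloor(1-\delta)L\rfloor$ moves and fewer than $b$ corrections}
 \If{$Y_j^*\le1+\theta^2$ and $Y_j(t_{j+1})\ge1-\theta$}
  \State make a pass
 \Else
  \State make a correction
 \EndIf
 \State $j\gets j+1$
\EndWhile
\State $n\gets m(j'-j)$
\State close the cycle: $\sigma_{j'}\gets\sigma_j*S_{r^j}\pi_n$ and $\tau_{j'}\gets\mu$
\end{algorithmic}
\end{algorithm}

The first lemma says that the gain per correction is of order $\theta^2$, while the loss per move is only of order $\theta^3$.

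\begin{lemma}\label{lem:move}
Condition on $t_0,\dots,t_j$, and suppose that a move is made at time $j$. Let $I$ be the indicator that it is a correction. Then
\[
 \E\ln(Z_{j+1}/Z_j)\ge\tfrac12\theta^2\,\E I-4\theta^3.
\]
\end{lemma}

\begin{proof}
If $Y_j^*>1+\theta^2$, use \eqref{eq:correct} and $\ln(1+\theta^2)\ge\theta^2/2$.

Suppose that $Y_j^*\le1+\theta^2$, and write $Y:=Y_j(t_{j+1})$. Each point of $Q_j$ belongs to $[t_{j+1}-w,t_{j+1}+w]$ with probability $r(1-\kappa\sqrt r)/(1+r)$. Thus $Y_j^*\ge\E Y\ge1-\theta^3$, by \eqref{eq:m}. Markov's inequality for $1+\theta^2-Y$ gives
\[
 \E I=\PP(Y<1-\theta)\le\frac{\theta^2+\theta^3}{\theta+\theta^2}=\theta.
\]
Let $X:=Y-1$ for a pass and $X:=Y_j^*-1$ for a correction. Then $-\theta\le X\le\theta^2$ and $\E X\ge-\theta^3$. From $(X+\theta)(\theta^2-X)\ge0$ we get
\[
 \E X^2\le\theta^3-(\theta-\theta^2)\E X\le2\theta^3.
\]
By \eqref{eq:pass}, \eqref{eq:correct} and the inequality $\ln(1+X)\ge X-X^2$, valid for $X\ge-1/2$, we obtain $\E\ln(Z_{j+1}/Z_j)\ge-3\theta^3$. Together with $\E I\le\theta$, this proves the claim.
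\end{proof}

\begin{lemma}\label{lem:close}
For all sufficiently large $L$, the following holds in every cycle. If the loop ends at time $j$, then, conditionally on $t_0,\dots,t_j$,
\[
 \E\ln(Z_{j'}/Z_j)\ge-\theta^3L.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C_j$ be the set of $v\in V_{mj}$ such that $v+r^j\supp\mu$ meets $Q_j$. Then
\begin{equation}\label{eq:cloud}
 \sigma_j(\mathcal C_j)\ge\nu_j(Q_j)=r^jZ_j.
\end{equation}
For $v\in\mathcal C_j$, put $z_v:=r^{-j}(t_{j'}-v)$. By \eqref{eq:drift}, this point is within $4\sqrt r$ of $J_1$, so it lies in $J_2$. Using \eqref{eq:mu} for the blocks after time $j'$, we get
\[
 \nu_{j'}(Q_{j'})\ge2^{-m}\sum_{v\in\mathcal C_j}\sigma_j(\{v\})\,\pi_n(R_n^1(z_v)).
\]
As $r^{j'}=r^j\beta^{-n}$, it follows from \eqref{eq:pimass} and \eqref{eq:cloud} that
\[
 Z_{j'}/Z_j\ge2^{-m}\,\frac{2\alpha}{\kappa}\,\operatorname*{avg}_{v,u}\,g_n(z_v+u).
\]
Here $v$ is distributed as $\sigma_j$ conditioned on $\mathcal C_j$, and $u$ is uniform on $[-\alpha\beta^{-n},\alpha\beta^{-n}]$. The conditional density of each $z_v$ is at most $r^{-1/2}$, because of the increment $t_{j+1}-t_j$. Also $\delta mL\le n\le mL$. By concavity of the logarithm,
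\[
 \E\ln(Z_{j'}/Z_j)\ge-m+\ln\frac{2\alpha}\kappa-mL\,r^{-1/2}\sup_{n\ge\delta mL}\lambda(B_n(c)).
\]
By the choice of $c$, the right-hand side is $-o(L)$ as $L\to\infty$.
\end{proof}

For each realization of $(t_j)$, the measure $\sigma_{kL}$ has the form
\[
 \sigma_{kL}=P_0*S_{r^L}P_1*\dots*S_{r^{(k-1)L}}P_{k-1},
\]
where $P_i$ is the law on $V_{mL}$ contributed by cycle $i$. Let $f_i$ be the number of moves in that cycle that contribute a block uniform on $D$.

\begin{lemma}\label{lem:atoms}
Every atom of $P_i$ has mass at most $r^L(r\#D)^{-f_i}\le r^L$.
\end{lemma}

\begin{proof}
Suppose that the cycle makes $h$ moves. Each correction accounts for at most two constant blocks, so $h-f_i\le2b\le c\delta L/4$. By Lemma \ref{lem:mult} and \eqref{eq:piatom}, an atom has mass at most
\[
 \chi_m^h(\#D)^{-f_i}\cdot2r^{L-h}2^{-c\delta mL}
 =r^L(r\#D)^{-f_i}\cdot2\,\chi_m^h\,r^{-(h-f_i)}\,2^{-c\delta mL}.
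\]
Each of $\chi_m^h$ and $r^{-(h-f_i)}$ is at most $2^{c\delta mL/4}$, and $c\delta mL\ge2$. Finally, $r\#D\ge1$ by \eqref{eq:m}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
Fix $L$ so large that Lemma \ref{lem:close} applies and $\ln(4\chi_{mL})\le\theta^3L/2$. Let $\Gamma$ be the number of corrections in the first $k$ cycles.
\begin{enumerate}
\item We first bound the density. The interval $Q_{kL}-r^{kL}I_\beta$ has length at most $2\kappa r^{kL}$. By Lemma \ref{lem:atoms}, Corollary \ref{cor:measures} applies with block length $mL$ to every realization. For large $k$, we therefore always have
\begin{equation}\label{eq:Zupper}
 \ln Z_{kL}\le\ln(2C_{mL})+k\ln(4\chi_{mL})\le\theta^3kL.
\end{equation}

\item Next we bound the number of corrections. Summing Lemmas \ref{lem:move} and \ref{lem:close} and using $Z_0\ge2^{-m}$ gives, for large $k$,
\begin{equation}\label{eq:Zlower}
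 \E\ln Z_{kL}\ge\tfrac12\theta^2\,\E\Gamma-6\theta^3kL.
\end{equation}
By \eqref{eq:Zupper} and \eqref{eq:Zlower}, $\E\Gamma\le14\theta kL$, and the nonnegative variable $\theta^3kL-\ln Z_{kL}$ has mean at most $7\theta^3kL$. By Markov's inequality, the event
\begin{equation}\label{eq:good}
 \Gamma\le\delta bk\quad\text{and}\quad\ln Z_{kL}\ge-kL
\end{equation}
fails with probability at most $14\theta L/(\delta b)+7\theta^3\le231\,\theta/(c\delta^2)$.

\item Finally we count values, assuming \eqref{eq:good}. At most $\delta k$ cycles make $b$ corrections. Every other cycle has $f_i\ge\lfloor(1-\delta)L\rfloor-2b\ge(1-2\delta)L$. Hence $\sum_if_i\ge(1-3\delta)kL$. By Lemmas \ref{lem:mult} and \ref{lem:atoms} and by \eqref{eq:m}, every atom of $\sigma_{kL}$ has mass at most
\[
 \chi_{mL}^k\,r^{kL}\,2^{-(1-4\delta)\gamma mkL}.
\]
Define $\mathcal C_{kL}$ as in the proof of Lemma \ref{lem:close}. It has $\sigma_{kL}$-mass at least $r^{kL}Z_{kL}\ge r^{kL}2^{-2kL}$, and by \eqref{eq:drift} it is contained in $R^2_{mkL}(t_\infty)$. Since $\chi_{mL}\le2^L$ and $\delta\gamma m\ge3$,
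\[
 \log\#R^2_{mkL}(t_\infty)\ge(1-4\delta)\gamma mkL-3kL\ge(1-5\delta)\gamma mkL.
\]
\end{enumerate}
By \eqref{eq:density} and Lemma \ref{lem:transfer}, applied with $\ell=mL$,
\[
 \limsup_{n\to\infty}\lambda\bigl(B_n((1-6\delta)\gamma)\bigr)\le2^{n_0+1}\,\frac{231\,\theta}{c\delta^2}.
\]
Neither $c$ nor the left-hand side depends on $\theta$, so the left-hand side is zero. As $\delta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\section{Lower bound on the complexity of denoised $\beta$-expansions}\label{sec:lower}

We now pass from most inputs to each incompressible input. Following the point of view of \cite[Section 6]{AB}, we describe an expansion by the bits of the input together with a sequence of coin tosses. Here the coins choose between distinct values of whole blocks, so that denoising cannot erase them.

\subsection{Construction of the expansion}

Let $s\in[0,1]$ be incompressible, with binary expansion $\yf$. In particular $0<s<1$. Fix $a\in[0,E_\beta]$ and put $c:=a\log\beta\in[0,\gamma]$. We make three choices.
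\begin{enumerate}
\item Choose integers $0\le l_n\le n$ with $l_n/n\to c$ and $\eta_n:=\lambda(B_n(l_n/n))\to0$. For $c>0$ they exist by Theorem \ref{thm:typical} and a diagonal argument. For $c=0$, take $l_n=0$ and use Lemma \ref{lem:steer}.
\item Choose block lengths $n_0\le n_1\le n_2\le\cdots$ that tend to infinity so slowly that $n_{2j}\le n_j+1$ for all $j\ge1$ and
\begin{equation}\label{eq:slow}
 K[\yf_{1:p}]\ge p-j\quad\text{for all large }j\text{ and all }p\le2jn_j.
\end{equation}
This is possible because $p-K[\yf_{1:p}]=o(p)$. Note that $n_j=O(\log j)$.
\item Choose $\wf\in\{0,1\}^\N$ with $K[\wf_{1:l}|\yf]\ge l-O(\log l)$. Almost every sequence of fair coin tosses has this property, by counting and the Borel--Cantelli lemma.
\end{enumerate}

By Lemma \ref{lem:steer}, there are $N_0$ with $\alpha\beta^{-N_0}<1$ and $v_0\in R^0_{N_0}(s)$. Put $N_j:=N_0+n_1+\dots+n_j$. Let $p_j$ be the least integer with $2^{-p_j}\le\alpha\beta^{-N_j}$, and let $s_j:=\sum_{i\le p_j}\yf_i2^{-i}$. Then $v_0\in R^1_{N_0}(s_0)$.

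Given $v_{j-1}\in R^1_{N_{j-1}}(s_{j-1})$, put
\[
 z_j:=\beta^{N_{j-1}}(s_j-v_{j-1})\in J_2.
\]
Call block $j$ \emph{rich} if $\#R^1_{n_j}(z_j)\ge2^{l_{n_j}}$, and \emph{poor} otherwise. In a rich block, read the next $l_{n_j}$ bits of $\wf$ and use them as an index to select $d_j$ from $R^1_{n_j}(z_j)$, listed in increasing order. In a poor block, read nothing and take $d_j:=\min R^1_{n_j}(z_j)$, which exists by Lemma \ref{lem:steer}. In both cases
\[
 v_j:=v_{j-1}+\beta^{-N_{j-1}}d_j\in R^1_{N_j}(s_j).
\]
Let $\xf$ be the concatenation of the lexicographically largest words of lengths $N_0,n_1,n_2,\dots$ with values $v_0,d_1,d_2,\dots$. Since $v_j\to s$, it is a $\beta$-expansion of $s$.

Let $q_k$ be the number of coin tosses read in the first $k$ blocks, and put $u_k:=\langle\yf_{1:p_k},\wf_{1:q_k}\rangle$. The parameters $k$, $N_0$, $v_0$, $(n_j)_{j\le k}$ and $(l_n)_{n\le n_k}$ have a self-delimiting description of $O(k)$ bits.

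\begin{lemma}\label{lem:data}
We have $K[u_k]=(\log\beta+c)N_k+o(N_k)$.
\end{lemma}

\begin{proof}
For large $k$ we have $p_k\le2kn_k$. By \eqref{eq:symmetry}, \eqref{eq:slow} and the choice of $\wf$,
\begin{equation}\label{eq:data}
 K[u_k]=p_k+q_k+O(k).
\end{equation}
We show that many poor blocks would give a shorter description.

Given the first $j-1$ blocks, the $2^{p_j-p_{j-1}}$ possible continuations of $\yf_{1:p_{j-1}}$ give candidates for $z_j$ that lie in $J_2$ and are spaced by
\[
 h:=\beta^{N_{j-1}}2^{-p_j}\le\alpha\beta^{-n_j}.
\]
For a candidate $z$ and $t\in[z,z+h)$, we have $R^0_{n_j}(t)\subseteq R^1_{n_j}(z)$. If $z$ makes the block poor, then $[z,z+h)\subseteq B_{n_j}(l_{n_j}/n_j)$. The number of such candidates is thus at most
\[
 \eta_{n_j}/h\le(2/\alpha)\,\eta_{n_j}\,2^{p_j-p_{j-1}},
\]
and they can be listed effectively.

Describe $u_k$ by giving the parameters, the word $\yf_{1:p_0}$, and then the blocks in order, each preceded by a bit that says whether it is rich. For a rich block, give the new bits of $\yf$ and $\wf$. For a poor block, give its index in the list above. This shows that
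\[
 K[u_k]\le p_k+q_k+O(k)-\sum_{j\le k,\ j\text{ poor}}\log(1/\eta_{n_j}).
\]
Compare with \eqref{eq:data}. Since $\eta_{n_j}\to0$, only $o(k)$ of the first $k$ blocks are poor. As $N_k\ge k(n_k-1)/2$, their total length is $o(N_k)$. Hence $q_k=cN_k+o(N_k)$. It remains to insert this into \eqref{eq:data}, with $p_k=N_k\log\beta+O(1)$ and $k=o(N_k)$.
\end{proof}

\subsection{Consequences for complexity and counting}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given the parameters, $u_k$ determines $\xf_{1:N_k}$, which determines $M_\beta(\xf_{1:N_k})$. Conversely, $M_\beta(\xf_{1:N_k})$ determines $v_k$. This leaves $O(1)$ possibilities for $s_k$. By Lemmas \ref{lem:algebra} and \ref{lem:mult}, it leaves at most $\prod_{j\le k}\chi_{n_j}=2^{o(N_k)}$ possibilities for $(d_1,\dots,d_k)$. From $s_k$ and the $d_j$ we recover the $z_j$, and then the coin tosses. All these steps are effective, so the complexities of $u_k$, $\xf_{1:N_k}$ and $M_\beta(\xf_{1:N_k})$ agree up to $o(N_k)$.

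For $N_k\le N<N_{k+1}$, the prefixes of lengths $N_k$ and $N$ determine each other given the $O(\log k)$ digits in between, and so do their values. By Lemma \ref{lem:data}, both $K[\xf_{1:N}]$ and $K[M_\beta(\xf_{1:N})]$ equal $(\log\beta+c)N+o(N)$. For $N=n(\beta)$ this is $(1+a)n+o(n)$. Subtracting $K[\yf_{1:n}]=n+o(n)$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
By Lemma \ref{lem:maxcount}, only the lower bound on $\NN_\beta(s,N)$ remains. Take $c=\gamma$ in the construction. The word $M_\beta(\xf_{1:N_k})$ is determined by $N_k$, $\yf_{1:p_k}$ and the index of $v_k$ in $R^1_{N_k}(s_k)$. This set is contained in $R^2_{N_k}(s)$, so
\[
 (\log\beta+\gamma)N_k-o(N_k)\le p_k+\log\NN_\beta(s,N_k).
\]
Thus $\NN_\beta(s,N_k)\ge2^{\gamma N_k-o(N_k)}$. Each value counted by $\NN_\beta(s,N)$ extends to one counted by $\NN_\beta(s,N+1)$, and at most two extend to the same value. Since $N_{k+1}-N_k=o(N_k)$, the bound extends to all $N$.
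\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:AD}]
For (a), note that $M_\beta(x)$ is computable from $\Phi(x)$ and the length of $x$, and apply Theorem \ref{thm:lower} with $a=E_\beta$.

For (b), we argue as in \cite[Section 6.3]{AB}. A denoised prefix $x$ of length $n(\beta)$ leaves $O(1)$ possibilities for $\yf_{1:n}$. If $x$ satisfies the stated inequality, then \eqref{eq:symmetry} gives $K[x|\yf_{1:n}]\le(E_\beta-\varepsilon)n+O(\log n)$. There are at most $2^{(E_\beta-\varepsilon)n+O(\log n)}$ such words, while $\NN_\beta(s,n(\beta))=2^{E_\beta n+o(n)}$ by Theorem \ref{thm:count}.
\end{proof}

\appendix

\section{Proof of the lemma on confusable values}\label{sec:app}

The second assertion of Lemma \ref{lem:algebra} is Garsia's separation estimate \cite[Lemma 1.51]{Garsia}. In the form given in \cite[Theorem 4]{Varju}, it states that if $P$ has degree at most $n$ and coefficients in $\{-1,0,1\}$, then $P(\beta)=0$ or $|P(\beta)|\ge\Mah(\beta)^{-n}(n+1)^{1-\deg\beta}$.

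For the first assertion, we bound the carry across the block boundary in every embedding. This idea is familiar from the construction of automata for numeration systems \cite{Frougny,Mercat}. If $\beta$ is not an algebraic integer, it is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, and $\chi_n=1$. Otherwise, let $v,v'\in V_n$ be confusable. The carry $\zeta:=\beta^n(v'-v)$ has two expressions
\[
 \zeta=\sum_{i=0}^{n-1}e_i\beta^i=\sum_{i=1}^le_i'\beta^{-i},\qquad e_i,e_i'\in\{-1,0,1\}.
\]
The first shows that $\zeta\in\Z[\beta]$. Let $\iota$ be an embedding of $\Q(\beta)$ into $\mathbb C$, and put $z:=\iota(\beta)$. Using the first expression if $|z|\le1$, and the second if $|z|>1$, we get
\[
 |\iota(\zeta)|\le\frac1{\bigl|1-|z|\bigr|}\quad\text{if }|z|\ne1,
 \qquad |\iota(\zeta)|\le n\quad\text{if }|z|=1.
\]
These bounds do not depend on $l$. The embeddings map $\Z[\beta]$ onto a lattice in a real vector space of dimension $\deg\beta$, so there are $O(n^{\deg\beta})$ possible carries. Since $v$ and $\zeta$ determine $v'$, this bounds $\chi_n$.\qed

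\end{document}
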